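# On the Bases Generated by IOM(q): All Possible Singular Values and Residual Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The incomplete orthogonalization method IOM(q) uses a Krylov basis in which any $q+1$ consecutive vectors are orthonormal. Jia bounded the singular values of this basis and related the residuals of IOM(q) to those of the full orthogonalization method (FOM). We determine how far such results can go, in exact arithmetic, without information on the computed Hessenberg matrix. The possible squared singular values of a basis of length $m$ are exactly the spectra of the nonsingular sums of $\lceil m/(q+1)\rceil$ orthogonal projectors with specified ranks, so they are described by Horn's inequalities. We find the infimum of every singular value and, when $q+1$ divides $m$, its supremum in closed form. Near symmetry alone gives no improvement: the convection-diffusion matrix of Jia's experiments, with any fixed nonzero mesh Péclet number, generates any prescribed admissible Gram matrix if the grid is fine enough and the right hand side is suitably chosen. Finally, for general nonsingular matrices, we characterize the pairs of finite nonzero residual histories that IOM(q) and FOM can have on the same system.

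**Key words.** Krylov subspace, IOM(q), FOM, truncated Arnoldi process, singular values, sums of projectors, Horn's inequalities

**AMS subject classifications.** 65F10, 15A42, 42C15

## 1 Introduction

We are concerned with Krylov subspace methods for a large non-Hermitian system

$$Ax=b. \tag{1}$$

Saad's method IOM(q) [19] reduces the cost of FOM by orthogonalizing each new basis vector against its $q$ predecessors only. The resulting matrix $V_m=(v_1,\ldots,v_m)$ need not have orthonormal columns, and its singular values $\sigma_1\ge\cdots\ge\sigma_m$ enter the known comparisons of truncated and full methods [11, 20]. The conditioning of the same basis has become important again in sketched Krylov methods [9, 17].

Jia [11] proved that

$$|\sigma_j^2-1|\le (m-q-1)\,c\,\|A-A^H\|,\qquad \sigma_1^2\le m-q, \tag{2}$$

where $c$ depends on the Hessenberg matrix produced by the method. He also observed that some singular values equal one when $q$ is large, and gave a nearly symmetric matrix of order seven for which the basis is ill-conditioned. This leaves two questions. Which singular values can IOM(q) actually produce? Does a small $\|A-A^H\|$, by itself, exclude any of them?

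We answer both. Put $p=q+1$ and $k=\lceil m/p\rceil$. Our main result is that positive numbers $\sigma_j$ occur if and only if their squares are the eigenvalues of an $m\times m$ matrix

$$P_1+\cdots+P_k,$$

where the $P_i$ are orthogonal projectors of ranks $p,\ldots,p,m-(k-1)p$. Necessity is seen by cutting $V_m$ into disjoint orthonormal blocks. The substance is the converse, which says that the orthogonality relations between neighboring blocks impose no further restriction. We also show that each such set of singular values occurs for the convection-diffusion matrix used in [11], with any fixed nonzero amount of unsymmetry, on every sufficiently fine grid.

This description leads to sharp bounds for individual singular values. If $p$ divides $m$, the supremum of $\sigma_j^2$ is obtained by rounding $m/j$ down to an explicit set $\Sigma_k$. For $k\ge5$ this set consists of an interval and two sequences converging to its end points.

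The other subject of [11] is the relation between the residuals of IOM(q) and FOM. We show that, for general matrices and from step $q+1$ on, their norms are linked by one inequality per step and by nothing else.

Several earlier ideas are used. The spectra of sums of Hermitian matrices were determined by Klyachko [12] and Knutson and Tao [13], and this theory was applied to sums of projectors in [1, 15]. The set $\Sigma_k$ is due to Kruglyak, Rabanovich and Samoĭlenko [14], who proved that it consists of the numbers $\alpha$ for which $\alpha I$ is a sum of $k$ projectors on some Hilbert space. Casazza et al. [4] decided when this is possible with a given dimension and equal given ranks. We adapt their two complement operations to find the optimal bound also when it is impossible. Our passage from overlapping windows to disjoint blocks rests on the closure order of nilpotent similarity classes [7, 10].

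Prescribing residual norms goes back to Greenbaum, Pták and Strakoš [8]. It was extended to methods with nonorthogonal bases in [5] and to pairs of GMRES variants in [16]. Our residual theorem is of the same kind, with the basis required to be the one that IOM(q) computes.

Section 2 fixes the notation. Section 3 constructs the nearly symmetric examples. Section 4 describes all possible singular values, and Section 5 derives the sharp individual bounds. Section 6 treats the residuals, and Section 7 contains concluding remarks.

## 2 FOM and IOM(q)

The field $\mathbb F$ is either $\mathbb R$ or $\mathbb C$, norms are Euclidean, and arithmetic is exact. A projector always means an orthogonal projector. Eigenvalues of Hermitian matrices are ordered nonincreasingly, and $X\preceq Y$ means that $Y-X$ is positive semidefinite. We write $E_i=\operatorname{span}\{e_1,\ldots,e_i\}$, with $E_i=\{0\}$ for $i\le0$.

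We take the initial guess zero and put $\mathcal K_m=\operatorname{span}\{b,Ab,\ldots,A^{m-1}b\}$. Whenever we speak of the basis $V_m$, we assume that $\dim\mathcal K_m=m$. Let $q\ge1$.

**Algorithm 1.** The incomplete orthogonalization process

1. Set $v_1=b/\|b\|$.
2. For $i=1,2,\ldots$ compute

$$w=Av_i-\sum_{j=\max\{1,i-q+1\}}^{i}h_{ji}v_j,\qquad h_{ji}=v_j^HAv_i,$$

and set $h_{i+1,i}=\|w\|$ and $v_{i+1}=w/h_{i+1,i}$.

Let $\tilde H_m$ be the $m\times m$ banded Hessenberg matrix of these coefficients. If it is nonsingular, the IOM(q) iterate is $\|b\|V_m\tilde H_m^{-1}e_1$. Its residual $\tilde r^{(m)}$ lies in $b+A\mathcal K_m$ and is a multiple of $v_{m+1}$. The FOM residual $r^{(m)}$ lies in $b+A\mathcal K_m$ and is orthogonal to $\mathcal K_m$. The two methods coincide for $m\le q$.

The Gram matrix $B_m=V_m^HV_m$ is positive definite and satisfies

$$(B_m)_{ii}=1,\qquad (B_m)_{ij}=0\quad\text{for }0<|i-j|\le q. \tag{3}$$

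We call any positive definite matrix with property (3) *admissible*. Note also that the vectors $v_i$ do not change when $A$ is replaced by $(A-\mu I)/t$ with $t>0$.

In Sections 3–5 we assume $m\ge q+2$, since otherwise $B_m=I$.

## 3 The bases generated by a nearly symmetric matrix

Centered differences for $-\Delta u+\alpha u_x$ on an $n\times n$ grid give the matrix

$$A_n(\delta)=I\otimes \operatorname{tri}(-1-\delta,\,4,\,-1+\delta)+K_n\otimes I,\qquad K_n=\operatorname{tri}(-1,0,-1), \tag{4}$$

where $\delta=\alpha/(2n+2)$ is the mesh Péclet number. This is the test problem of [11]; the sign of $K_n$ plays no role below. Its symmetric part is positive definite, and $\|A_n(\delta)-A_n(\delta)^H\|\le4|\delta|$.

**Theorem 1** *Fix a real $\delta\ne0$ and an admissible matrix $B_*\in\mathbb F^{m\times m}$. For every sufficiently large $n$ there is $b\in\mathbb F^{n^2}$ such that Algorithm 1, applied to $A_n(\delta)$ and $b$, gives $B_m=B_*$.*

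The construction follows the idea behind the universal operators of Rota [18] and Caradus [3]. A fixed point argument then makes the Gram matrix exact.

*Proof.* Step 1. For a positive definite $G\in\mathbb F^{m\times m}$, give $\mathbb F^m$ the inner product $x^HGy$. Run $m-1$ steps of Algorithm 1 in this inner product, with starting vector $e_1$ and the shift $e_i\mapsto e_{i+1}$. There is no breakdown, because the $i$th vector lies in $E_i\setminus E_{i-1}$. Let $\Phi(G)$ be the Gram matrix of the resulting vectors.

The map $\Phi$ is continuous and its values are admissible. If $G$ is itself admissible, the process returns $e_1,\ldots,e_m$, so that $\Phi(G)=G$. By the invariance noted in Section 2, if $t>0$ and the vectors

$$z_i=t^{-(i-1)}(A-4I)^{i-1}b,\qquad i=1,\ldots,m, \tag{5}$$

have a positive definite Gram matrix $G$, then $B_m=\Phi(G)$.

Step 2. Reversing the order of the unknowns in each block changes the sign of $\delta$. We may therefore assume $\delta<0$. Put $a=1-\delta$ and $c=1+\delta$, so that $|c|<a$. On $\ell^2(\mathbb N)$ let $Se_i=e_{i+1}$, and define the bounded operators

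$$L=-(aS^H+cS),\qquad R=-S(aI+cS^2)^{-1}.$$

Since $S^HS=I$, we have $LR=I$. The vector $e_1-RLe_1$ lies in the kernel of $L$. It is nonzero because the range of $R$ is orthogonal to $e_1$. Normalize it to a unit vector $u_0$ and put $u_s=R^su_0$. Then

$$Lu_0=0,\qquad Lu_s=u_{s-1}\quad(s\ge1). \tag{6}$$

Let $L_n$ be the leading $n\times n$ section of $L$, and let $u_s^{(n)}$ consist of the first $n$ entries of $u_s$. Thus $A_n(\delta)-4I=I\otimes L_n+K_n\otimes I$.

The eigenvalues of $K_n$ are $-2\cos(i\pi/(n+1))$. Let $Y_n$ consist of real orthonormal eigenvectors for the $m$ eigenvalues nearest to zero. Then $K_nY_n=Y_nD_n$ with $\|D_n\|\to0$.

Step 3. In the affine space of Hermitian matrices over $\mathbb F$ that satisfy (3), choose a closed ball $\Omega$ with center $B_*$ and radius $\eta>0$ that consists of admissible matrices. For $B\in\Omega$ let $w_1,\ldots,w_m$ be the columns of $B^{1/2}$, and set

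$$b=\sum_{s=0}^{m-1}t^s\,(Y_nw_{s+1})\otimes u_s^{(n)}. \tag{7}$$

Let $G_{t,n}(B)$ be the Gram matrix of the vectors (5) for $A=A_n(\delta)$. It depends continuously on $B$.

The matrix $Y_n\otimes I$ is an isometry, and

$$(A_n(\delta)-4I)(Y_n\otimes I)=(Y_n\otimes I)(I\otimes L_n+D_n\otimes I).$$

After extension by zeros, the operators $I\otimes L_n+D_n\otimes I$ are uniformly bounded and converge strongly to $I\otimes L$. Hence, by (6), for fixed $t$ and $n\to\infty$ the matrix $G_{t,n}(B)$ tends to the Gram matrix of

$$\sum_{s=0}^{m-i}t^s\,w_{s+i}\otimes u_s=w_i\otimes u_0+O(t),\qquad i=1,\ldots,m.$$

That Gram matrix is $B+O(t)$. Both the convergence and the $O(t)$ term are uniform on $\Omega$, since the vectors are linear in the entries of $B^{1/2}$.

Choose first $t$ small and then any sufficiently large $n$. By Step 1 and the compactness of $\Omega$, the map $\Psi(B)=\Phi(G_{t,n}(B))$ is then defined and continuous on $\Omega$, and $\|\Psi(B)-B\|\le\eta$ there. Consequently

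$$B\mapsto B_*+B-\Psi(B)$$

maps $\Omega$ continuously into itself. By Brouwer's theorem it has a fixed point $B$. At this point $\Psi(B)=B_*$, and (7) is the required right hand side. $\square$

**Remarks.**

1. Let $\varepsilon>0$. Any property of $B_m$ that holds for all $b$ and all matrices with $\|A-A^H\|\le\varepsilon\|A\|$ holds for every admissible matrix. In particular, $c$ in (2) cannot be replaced by a constant depending only on $m$, $q$ and an upper bound for $\|A\|$.
2. In the construction the entries $h_{i+1,i}$ are of order $t$. Small subdiagonal entries cannot be avoided in general, since $|v_1^Hv_{q+2}|\le\|A-A^H\|/h_{q+2,q+1}$ for $q\ge2$ by [11, Theorem 2].

## 4 The singular values of the basis

Let $\mathbf p=(p_1,\ldots,p_k)$ be a partition of $m$, with $p_1\ge\cdots\ge p_k\ge1$. Define

$$\Delta(\mathbf p)=\{\lambda(P_1+\cdots+P_k):\ P_i\text{ a projector on }\mathbb F^m\text{ of rank }p_i\},$$

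where $\lambda(\cdot)$ is the ordered vector of eigenvalues.

Call a Hermitian matrix *$\mathbf p$-normalized* if its consecutive diagonal blocks of orders $p_1,\ldots,p_k$ are identity matrices. Let $W=(W_1,\ldots,W_k)$ be square, where $W_i$ has $p_i$ columns. Then $W^HW$ is $\mathbf p$-normalized exactly when each $W_i$ has orthonormal columns, and it has the same eigenvalues as $\sum W_iW_i^H$. Hence $\Delta(\mathbf p)$ is also the set of spectra of positive semidefinite $\mathbf p$-normalized matrices.

We will compare such matrices with admissible ones through their strictly upper triangular parts. Put

$$\mathcal N(\mathbf p)=\{U\in\mathbb F^{m\times m}:\ \dim\ker U^l\ge p_1+\cdots+p_l,\ \ l=1,\ldots,k\}. \tag{8}$$

One partition of $m$ *dominates* another if all its partial sums are at least as large. The closure argument in the next lemma is that of [7, 10]. We include it to make clear that it works over both fields.

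**Lemma 1** *Let $\mathcal I\subset\mathcal N(\mathbf p)$ be a linear space that is invariant under similarity by nonsingular upper triangular matrices. Suppose that some $U_0\in\mathcal I$ gives equality in all the inequalities in (8). Then every matrix in $\mathcal N(\mathbf p)$ is unitarily similar over $\mathbb F$ to a matrix in $\mathcal I$.*

*Proof.* Let $\mathcal Z=\{QUQ^H: Q\text{ unitary},\ U\in\mathcal I\}$. This set is closed, because $\mathcal I$ is closed and the unitary group is compact. It is also invariant under all similarities. Indeed, if $G=QT$ is a QR factorization of a nonsingular matrix and $U\in\mathcal I$, then

$$GUG^{-1}=Q(TUT^{-1})Q^H\in\mathcal Z.$$

The Jordan block sizes of $U_0$ form the conjugate partition of $\mathbf p$. Conjugation of partitions reverses dominance, so this partition dominates the Jordan block sizes of every $U\in\mathcal N(\mathbf p)$. A dominated partition is reached by finitely many moves that replace two parts $(a+1,b-1)$ by $(a,b)$, where $a\ge b\ge1$. It thus suffices to show that a nilpotent matrix with blocks $(a,b)$ is a limit of nilpotent matrices with blocks $(a+1,b-1)$.

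Take Jordan chains $x_a\mapsto\cdots\mapsto x_1\mapsto0$ and $y_b\mapsto\cdots\mapsto y_1\mapsto0$, and change the image of $x_1$ to $\varepsilon y_1$. For $\varepsilon\ne0$ the new map is nilpotent of index $a+1$. Its kernel has dimension two if $b\ge2$ and one if $b=1$. Its blocks are therefore $(a+1,b-1)$, and we let $\varepsilon\to0$. $\square$

With this lemma we can prove the main result. Set

$$p=q+1,\qquad k=\lceil m/p\rceil,\qquad \mathbf p_{m,q}=(p,\ldots,p,\,m-(k-1)p). \tag{9}$$

**Theorem 2** *Let $\sigma_1\ge\cdots\ge\sigma_m>0$, and fix a real $\delta\neq0$. The following statements are equivalent.*

1. *For some $A$ and $b$ over $\mathbb F$, the basis $V_m$ of IOM(q) has singular values $\sigma_1,\ldots,\sigma_m$.*
2. *For every sufficiently large $n$, this holds with $A=A_n(\delta)$ and some $b\in\mathbb F^{n^2}$.*
3. *$(\sigma_1^2,\ldots,\sigma_m^2)\in\Delta(\mathbf p_{m,q})$.*

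*Proof.* For any partition $\mathbf p$, let $\mathcal I_{\rm block}$ be the space of strictly block upper triangular matrices with block orders $p_i$. Equivalently,

$$UE_{p_1+\cdots+p_l}\subset E_{p_1+\cdots+p_{l-1}},\qquad l=1,\ldots,k.$$

This space lies in $\mathcal N(\mathbf p)$. It is invariant under upper triangular similarities, since these preserve every $E_i$. Let $U_0$ annihilate the first block and send the $i$th coordinate vector of each later block to the $i$th coordinate vector of the preceding one. This matrix gives equality in (8). By Lemma 1, the set

$$\mathcal H(\mathbf p)=\{I+U+U^H:\ U\in\mathcal N(\mathbf p)\} \tag{10}$$

consists exactly of the matrices that are unitarily similar to $\mathbf p$-normalized ones.

Now let $\mathbf p=\mathbf p_{m,q}$, and let $\mathcal I_{\rm band}$ be the space of matrices with $U_{ij}=0$ for $j-i\le q$. Equivalently, $UE_j\subset E_{j-p}$ for all $j$. This space is also invariant under upper triangular similarities. Its members satisfy $\dim\ker U^l\ge\min\{lp,m\}$, with equality for the $p$th power of the upper shift matrix. By Lemma 1, the same set (10) consists exactly of the matrices that are unitarily similar to Hermitian matrices with property (3).

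Hence the spectra of admissible matrices are the points of $\Delta(\mathbf p_{m,q})$ with positive coordinates. So statement 1 implies statement 3, and statement 3 implies statement 2 by Theorem 1. Statement 2 clearly implies statement 1. $\square$

The description (10) also shows that

$$\Delta(\tilde{\mathbf p})\subset\Delta(\mathbf p)\quad\text{if }\tilde{\mathbf p}\text{ dominates }\mathbf p, \tag{11}$$

since then $\mathcal N(\tilde{\mathbf p})\subset\mathcal N(\mathbf p)$. This is the majorization principle of [1].

**Remarks.**

1. The set $\Delta(\mathbf p)$ is a convex polytope, and it is the same for both fields [6, 12, 13]. To state its inequalities, associate with $J=\{j_1<\cdots<j_d\}$ the Schur function $s_J$ of the partition $(j_d-d,\ldots,j_1-1)$. Statement 3 holds if and only if $\sum\sigma_j^2=m$ and
$$\sum_{j\in J_0}\sigma_j^2\le\sum_{i=1}^k\bigl|J_i\cap\{1,\ldots,p_i\}\bigr| \tag{12}$$
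for all $d<m$ and all $d$-element subsets $J_0,\ldots,J_k$ of $\{1,\ldots,m\}$ such that $s_{J_0}$ occurs in the product $s_{J_1}\cdots s_{J_k}$. These are Horn's inequalities. The proofs below do not use them.

2. If $m\le2p$, a $\mathbf p_{m,q}$-normalized matrix has only two diagonal blocks. Its eigenvalues are $1\pm\tau_i$, where the $\tau_i$ are the $m-p$ singular values of the off-diagonal block, together with $2p-m$ ones. The complete conditions on positive $\sigma_j$ are therefore
$$\sigma_j^2+\sigma_{m+1-j}^2=2\quad\text{for all }j,\qquad \sigma_j=1\quad\text{for }m-p<j\le p.$$

3. Let $m=kp$. IOM(q) imposes $mq-q(q+1)/2$ orthogonality relations, whereas disjoint blocks allow the same singular values with only $mq/2$. No fixed set of fewer pairwise relations among unit vectors can do this. By Turán's theorem it would leave $k+1$ vectors with no relation among them. These could be almost equal, making $\sigma_1^2$ almost $k+1$, while $\lambda_1\le k$ on $\Delta(\mathbf p_{m,q})$.

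## 5 Sharp bounds for each singular value

For $j\ge1$, let $f(j,\mathbf p)$ be the maximum of $\lambda_{\min}(P_1+\cdots+P_k)$ over projectors on $\mathbb F^j$ with $\operatorname{rank}P_i\le p_i$. Taking traces gives $f(j,\mathbf p)\le m/j$. We need three lemmas about this function.

**Lemma 2** *Let $\mathbf p$ be a partition of $m$, let $1\le j\le m$, and let $\beta>0$. The following statements are equivalent.*

1. *$f(j,\mathbf p)\ge\beta$.*
2. *There is a projector $\Pi$ of rank $j$ on $\mathbb F^m$ whose diagonal blocks of orders $p_i$ satisfy $\Pi_{ii}\preceq\beta^{-1}I$.*
3. *There is $\lambda\in\Delta(\mathbf p)$ with $\lambda_j\ge\beta$.*

*Proof.* Suppose that $M=\sum P_i\succeq\beta I$ on $\mathbb F^j$. Write $P_i=W_iW_i^H$, where $W_i$ is $j\times p_i$ and $\|W_i\|\le1$, and put $W=(W_1,\ldots,W_k)$. Then $\Pi=W^HM^{-1}W$ is a projector of rank $j$, and $\Pi_{ii}=W_i^HM^{-1}W_i\preceq\beta^{-1}I$. So 1 implies 2.

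Given $\Pi$ as in 2, the matrix $\beta\Pi+\operatorname{diag}(I-\beta\Pi_{ii})$ is $\mathbf p$-normalized and is at least $\beta\Pi$. So 2 implies 3.

Given a sum $\sum P_i$ on $\mathbb F^m$ with $\lambda_j\ge\beta$, let $Y$ consist of orthonormal eigenvectors for its $j$ largest eigenvalues. Then $\sum Y^HP_iY\succeq\beta I$. Each term is bounded above by the projector on its range, whose rank is at most $p_i$. So 3 implies 1. $\square$

The next lemma gives a range in which the trace bound is attained. Related decompositions of scalar matrices appear in [4, 14].

**Lemma 3** *If $\mathbf p$ is a partition of $m$ and $2p_1\le j\le m-2p_1$, then $f(j,\mathbf p)=m/j$.*

*Proof.* First let $j\le m/2$, and write $m=(2+c)j+s$ with integers $c\ge0$ and $0\le s<j$. Put

$$\xi_i=1+\frac{2i-j-1}{2j},\qquad X=\operatorname{diag}(\xi_1,\ldots,\xi_j).$$

We have $\xi_i+\xi_{j+1-i}=2$. For $|\tau|\le1$, the matrix $\operatorname{diag}(1-\tau,1+\tau)$ is a sum of two real projectors of rank one. Hence $X$ is a sum of two real projectors of ranks $\lceil j/2\rceil$ and $\lfloor j/2\rfloor$.

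Let $P$ be the projector on $E_s$. Since $\xi_i+1=\xi_{i+j}$, the diagonal entries of $X+P$ are $\xi_{s+1},\ldots,\xi_{s+j}$ in some order. These are the numbers $\xi_i+s/j$ for $1\le i\le j$. Therefore $X'=(2+s/j)I-X-P$ is diagonal and has the same entries as $X$, up to order.

The identity

$$\frac mj I=X+X'+cI+P$$

now expresses $(m/j)I$ as a sum of projectors. All of them except possibly $P$ have rank at least $\lfloor j/2\rfloor\ge p_1$, so their ranks form a partition that dominates $\mathbf p$. Extend them by zeros to $\mathbb F^m$. By (11), $\Delta(\mathbf p)$ contains a point with $\lambda_j=m/j$, and Lemma 2 gives the assertion.

If $j>m/2$, apply the first case to $m-j$. Lemma 2 gives a projector $\Pi$ of rank $m-j$ with $\Pi_{ii}\preceq(1-j/m)I$. Comparing traces shows that equality holds in every block. So $I-\Pi$ has rank $j$ and diagonal blocks $(j/m)I$, and Lemma 2 applies again. $\square$

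For the remaining indices we take equal ranks. Fix $k\ge2$. For integers $j\ge1$ and $d\ge0$, write $F(j,d)=f(j,(d,\ldots,d))$ with $k$ entries $d$, where $F(j,0)=0$. Define

$$\varphi(x)=\frac{x}{x-1},\qquad \chi(x)=\varphi(k-x)=1+\frac1{k-1-x}.$$

The function $\varphi$ is a decreasing involution of $(1,\infty)$, and $\chi$ is an increasing bijection from $[0,k-1)$ onto $[k/(k-1),\infty)$. The following lemma combines the spatial and Naimark complements of [4] in a form that preserves optimal bounds.

**Lemma 4** *Let $x=kd/j$.*

1. *If $k-1\le x<k$, then $F(j,d)=k-1$.*
2. *If $x<k-1$, put*
$$j'=(k-1)j-kd,\qquad d'=j-d. \tag{13}$$
*Then $j',d'\ge1$, $\ kd'/j'=\chi(x)$, $\ F(j,d)<k-1$, and $F(j',d')=\chi(F(j,d))$.*

*Proof.* In both parts $d<j$, and we may take all projectors to have rank exactly $d$. Replacing $P_i$ by $Q_i=I-P_i$ gives $F(j,d)=k-g$, where $g$ is the minimum of $\lambda_{\max}(\sum Q_i)$ over projectors of rank $d'=j-d$ on $\mathbb F^j$. Put $m'=kd'=j(k-x)$.

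Part 1. Here $0<m'\le j$. The ranges of the $Q_i$ can be chosen mutually orthogonal, so $g=1$.

Part 2. Here $j'=m'-j\ge1$, $\ m'/j'=\chi(x)$, and $g\ge m'/j>1$. Let $\alpha>1$. We claim that $g\le\alpha$ if and only if there is a projector $\Pi$ of rank $j$ on $\mathbb F^{m'}$ whose diagonal blocks of order $d'$ satisfy $\Pi_{ii}\succeq\alpha^{-1}I$.

Suppose that $\sum Q_i\preceq\alpha I$. Write $Q_i=W_iW_i^H$ with $W_i^HW_i=I$, and put $W=(W_1,\ldots,W_k)$. Then $W^HW\preceq\alpha\Pi$ for any projector $\Pi$ of rank $j$ whose range contains that of $W^H$. The diagonal blocks of this inequality read $I\preceq\alpha\Pi_{ii}$.

Conversely, write $\Pi=Y^HY$ with $Y=(Y_1,\ldots,Y_k)$ and $YY^H=I$. The matrices $Q_i=Y_i\Pi_{ii}^{-1}Y_i^H$ are projectors of rank $d'$, and $\sum Q_i\preceq\alpha\sum Y_iY_i^H=\alpha I$. This proves the claim.

Now $I-\Pi$ has rank $j'$, and $\Pi_{ii}\succeq\alpha^{-1}I$ is equivalent to $(I-\Pi)_{ii}\preceq\varphi(\alpha)^{-1}I$. By Lemma 2,

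$$g\le\alpha\iff F(j',d')\ge\varphi(\alpha)\qquad(\alpha>1).$$

Hence $F(j',d')=\varphi(g)=\chi(F(j,d))$. $\square$

We now recall the sets found in [14]. Put $\Sigma_2=\{0,1,2\}$ and $\Sigma_3=\{0,1,\tfrac32,2,3\}$. For $k\ge4$ let

$$a_0=0,\qquad a_1=1,\qquad a_{l+2}=\chi(a_l),\qquad a_\infty=\frac{k-\sqrt{k^2-4k}}2 .$$

Since

$$\chi(x)-x=\frac{x^2-kx+k}{k-1-x}, \tag{14}$$

the fixed points of $\chi$ are $a_\infty$ and $k-a_\infty$, and the sequence $a_l$ increases to $a_\infty$. Define

$$\Sigma_k=\{a_l:l\ge0\}\ \cup\ [a_\infty,\,k-a_\infty]\ \cup\ \{k-a_l:l\ge0\}.$$

For $x\ge0$, let $\lfloor x\rfloor_k$ be the largest element of $\Sigma_k$ not exceeding $x$.

**Theorem 3** *Let $p$ and $k$ be as in (9), and put $p_k=m-(k-1)p$. Take infima and suprema over all bases $V_m$ generated by IOM(q). Their values are unchanged if only the matrices $A_n(\delta)$ are allowed, with $\delta\ne0$ fixed and $n$ and $b$ arbitrary.*

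1. *$\inf\sigma_j=1$ for $j\le p$, and $\inf\sigma_j=0$ for $j>p$.*
2. *We have*
$$\sup\sigma_j^2=\begin{cases}k,& j\le p_k,\\ k-1,& p_k<j\le p,\\ m/j,& 2p\le j\le m-2p,\\ 1,& j>m-p.\end{cases}$$
3. *If $p$ divides $m$, then*
$$\sup\sigma_j^2=\Bigl\lfloor \frac mj\Bigr\rfloor_k\qquad\text{for all }j=1,\ldots,m. \tag{15}$$

*Proof.* Write $\mathbf p=\mathbf p_{m,q}$. If $B$ is positive semidefinite and $\mathbf p$-normalized, then $(1-\eta)B+\eta I$ is positive definite and $\mathbf p$-normalized for $0<\eta\le1$. So the points with positive coordinates are dense in $\Delta(\mathbf p)$. By Theorem 2, for either class of matrices, the infimum and supremum of $\sigma_j^2$ are the extreme values of $\lambda_j$ on $\Delta(\mathbf p)$. In particular, $\sup\sigma_j^2=f(j,\mathbf p)$ by Lemma 2.

Part 1. A $\mathbf p$-normalized matrix contains the identity of order $p$ as a principal submatrix. Cauchy's interlacing theorem gives

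$$\lambda_p\ge1\ge\lambda_{m-p+1}, \tag{16}$$

and the identity matrix attains both bounds. If the ranges of all $P_i$ lie in that of $P_1$, then $\lambda_j=0$ for $j>p$.

Part 2. If $j\le p_k$, all $k$ projectors on $\mathbb F^j$ may be the identity. If $p_k<j\le p$, the first $k-1$ may be the identity, while the last is singular. The other two cases follow from Lemma 3 and (16).

Part 3. We prove that

$$F(j,d)=\lfloor x\rfloor_k,\qquad x=kd/j, \tag{17}$$

for all integers $j\ge1$ and $d\ge0$. We begin with three ranges of $x$.

(a) Let $x<k/(k-1)$. If $x<1$, the sum of the projectors is singular and $F=0$. Otherwise $kd-d<j\le kd$, and $F=1$ by Lemma 2 and the interlacing argument in (16).

(b) Let $x\ge k-1$. Then $F=k$ if $x\ge k$, and $F=k-1$ otherwise by Lemma 4.

(c) Let $k\ge4$ and $2\le x\le k-2$. If $x\le k/2$, then $2d\le j\le kd/2$, and $F=x$ by Lemma 3. If $x>k/2$, the case just treated gives $F(j,j-d)=k-x$. By a trace comparison, the optimal projectors have rank exactly $j-d$ and sum to $(k-x)I$. Their complements have rank $d$ and sum to $xI$, so again $F=x$.

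Thus (17) holds in all three ranges.

Next, $\chi$ maps $\Sigma_k\cap[0,k-1)$ onto $\Sigma_k\cap[k/(k-1),\infty)$. For $k=2,3$ this is checked directly. For $k\ge4$ it follows from $\chi(a_l)=a_{l+2}$, from $\chi(k-a_{l+2})=k-a_l$, and from the invariance of the interval between the fixed points. As $\chi$ is increasing, we obtain

$$\lfloor\chi(x)\rfloor_k=\chi(\lfloor x\rfloor_k),\qquad 0\le x<k-1.$$

By Lemma 4, (17) therefore holds for a pair $(j,d)$ with $x<k-1$ if and only if it holds for its image (13).

Every pair $(j',d')$ with $kd'/j'\ge k/(k-1)$ is such an image, namely of the pair given by $d=(k-1)d'-j'\ge0$ and $j=d+d'$. It thus suffices to show that every rational $x\ge0$ reaches one of the ranges (a)–(c) under iteration of $\chi$ or of $\chi^{-1}$.

For $k=2$, the ranges (a) and (b) cover all $x$. For $k=3$, the missing interval $[3/2,2)$ is mapped into (b).

Let $k\ge4$. By (14), $\chi(x)>x$ for $x\in[0,k-1)$ outside $[a_\infty,k-a_\infty]$, and $\chi(x)<x$ strictly between the fixed points. If $x<a_\infty$, the backward iterates decrease and cannot converge, so they reach (a). If $x>k-a_\infty$, the forward iterates reach (b) in the same way.

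For $k=4$, only $x=2$ remains, and it lies in (c). For $k\ge5$ the fixed points are irrational, since $(k-2)^2-4$ is not a square. The two-sided orbit of any remaining $x$ then decreases from the limit $k-a_\infty$ to the limit $a_\infty$. It cannot jump over $[2,k-2]$, because $\chi$ is increasing and $\chi(k-2)=2$. So it meets (c). This proves (17), and (15) is the case $d=p$. $\square$

**Example.** Take $m=35$ and $q=6$, so that $p=7$ and $k=5$. Then

$$\Sigma_5=\Bigl\{0,1,\tfrac54,\tfrac43,\tfrac{15}{11},\tfrac{11}8,\ldots\Bigr\}\cup\Bigl[\tfrac{5-\sqrt5}2,\tfrac{5+\sqrt5}2\Bigr]\cup\Bigl\{\ldots,\tfrac{29}8,\tfrac{40}{11},\tfrac{11}3,\tfrac{15}4,4,5\Bigr\}.$$

The second bound in (2) gives $\sigma_j^2\le29$. The exact suprema are shown in Table 1.

| $j$ | 1–7 | 8 | 9 | 10–25 | 26 | 27, 28 | 29–35 |
|---|---|---|---|---|---|---|---|
| $\sup\sigma_j^2$ | $5$ | $4$ | $15/4$ | $35/j$ | $4/3$ | $5/4$ | $1$ |

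Table 1: *Sharp upper bounds for $m=35$ and $q=6$*

## 6 The residuals of IOM(q) and FOM

Theorems 4 and 5 of [11] compare the two residuals through factors that depend on the basis and on $\tilde H_m$. We now determine what can be said from the residual norms and the eigenvalues alone. The matrices in this section are not required to be nearly symmetric.

**Theorem 4** *Let $N\ge q+2$. Let $\rho_0,\ldots,\rho_{N-1}$ and $\tilde\rho_0,\ldots,\tilde\rho_{N-1}$ be positive numbers, and let $\mu_1,\ldots,\mu_N$ be nonzero complex numbers. The following statements are equivalent.*

1. *There are $A\in\mathbb C^{N\times N}$ with eigenvalues $\mu_i$ and $b\in\mathbb C^N$ such that, for $0\le m\le N-1$, both iterates exist, $\|r^{(m)}\|=\rho_m$, and $\|\tilde r^{(m)}\|=\tilde\rho_m$.*
2. *We have $\tilde\rho_m=\rho_m$ for $m\le q$, and*
$$\sum_{i=m-q}^{m}\frac1{\tilde\rho_i^{\,2}}\le\sum_{i=0}^m\frac1{\rho_i^2}\qquad\text{for }q<m\le N-1. \tag{18}$$

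*If the multiset of the $\mu_i$ is closed under conjugation, then $A$ and $b$ can be taken real.*

*Proof.* Assume statement 1. The methods coincide for $m\le q$. The vectors $r^{(0)},\ldots,r^{(m)}$ form an orthogonal basis of $\mathcal K_{m+1}$, and in particular $\mathcal K_N=\mathbb C^N$. Define a linear functional by $\ell(g(A)b)=g(0)$ for polynomials $g$ of degree less than $N$.

This functional equals one on all the residuals under consideration. Its squared norm on $\mathcal K_{m+1}$ is therefore the right hand side of (18). The vectors $\tilde r^{(m-q)},\ldots,\tilde r^{(m)}$ are mutually orthogonal and lie in $\mathcal K_{m+1}$. So (18) is Bessel's inequality.

Now assume statement 2, and define $\ell$ by $\ell(e_{i+1})=1/\rho_i$. We construct real unit vectors $v_{m+1}\in E_{m+1}\setminus E_m$, each orthogonal to its $q$ predecessors, such that $\ell(v_{m+1})=1/\tilde\rho_m$.

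For $m\le q$ take $v_{m+1}=e_{m+1}$. For $m>q$, let $\mathcal U$ be the orthogonal complement of $v_{m-q+1},\ldots,v_m$ in $E_m$. The norm $\gamma$ of $\ell$ on $\mathcal U$ satisfies

$$\gamma^2=\sum_{i=0}^{m-1}\rho_i^{-2}-\sum_{i=m-q}^{m-1}\tilde\rho_i^{\,-2},$$

and $\gamma>0$ because $v_{m-q}\in\mathcal U$. Choose a real unit vector $u\in\mathcal U$ with $\ell(u)=\gamma$, and put

$$v_{m+1}=\cos\theta\;e_{m+1}+\sin\theta\;u,\qquad |\theta|<\pi/2.$$

As $\theta$ varies, $\ell(v_{m+1})=\rho_m^{-1}\cos\theta+\gamma\sin\theta$ takes every value in $\bigl(0,(\rho_m^{-2}+\gamma^2)^{1/2}\bigr]$. By (18), this interval contains $1/\tilde\rho_m$, which completes the construction.

Put $y_m=\tilde\rho_mv_{m+1}$ and $b=y_0$. The $y_m$ form a basis, and $\ell(y_m)=1$. Define

$$Ay_{m-1}=y_{m-1}-y_m,\qquad m=1,\ldots,N-1.$$

In this basis $I-A$ is a companion matrix whose last column is still free. Choose that column so that $A$ has eigenvalues $\mu_i$. It is real when these are closed under conjugation. The matrix $A$ is nonsingular, $\mathcal K_m=E_m$, and

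$$b+A\mathcal K_m=\{y\in E_{m+1}:\ell(y)=1\},\qquad m\le N-1.$$

The only vector in this set that is orthogonal to $E_m$ is $\rho_me_{m+1}$. Hence the FOM iterate exists uniquely and has residual norm $\rho_m$.

Finally, $Av_m-v_m$ is a nonzero multiple of $v_{m+1}$ for $m\le N-1$. So Algorithm 1 produces our vectors $v_m$ up to sign, and $\tilde H_m$ is lower bidiagonal with unit diagonal. The IOM(q) iterate therefore exists. Its residual is the multiple of $v_{m+1}$ on which $\ell$ equals one. This is $y_m$, which has norm $\tilde\rho_m$. $\square$

**Remarks.**

1. The right hand side of (18) is the reciprocal of the squared GMRES residual norm; compare [2]. Hence, among any $q+1$ consecutive IOM(q) residuals, at least one is no smaller than $\sqrt{q+1}$ times the GMRES residual at the last of these steps.
2. Increasing $\tilde\rho_m$ for $m>q$ never violates (18). Thus no upper bound for the IOM(q) residual follows from the FOM history and the eigenvalues, even when $q=m-1$.
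3. IOM(q) can also be arbitrarily better than FOM. If $\rho_0=\cdots=\rho_q=1$, then the choice $\tilde\rho_m=1$ for all $m$ is compatible with any later FOM residual norms.

## 7 Conclusions and remarks

We have determined all singular values that the basis of IOM(q) can have. They are the same as for a basis made of disjoint orthonormal blocks of length $q+1$, with a possibly shorter last block. Each possibility already occurs for a standard convection-diffusion matrix with arbitrarily small unsymmetry. Any bound that improves on (12) for nearly symmetric matrices must therefore use further information, as the factor $c$ in Jia's bound does. Likewise, for general matrices, a comparison with FOM that goes beyond Theorem 4 needs more than residual norms and eigenvalues.

Some questions remain. When $q+1$ does not divide $m$, at most $2q+1$ of the suprema are not given in closed form by Theorem 3, although each is the value of a linear program with the constraints in Remark 1 of Section 4. Theorem 1 gives no estimate of the grid size required. Finally, we have not determined which part of the polytope can be reached when the entries $h_{i+1,i}$ are large compared with $\|A-A^H\|$, which is the situation assumed in [11] for choosing $q$.
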